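# Convergence and Instability of a Multigrid Scheme for Elliptic Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear multigrid W-cycle of Borzì and Kunisch is analyzed for the Poisson equation on the unit square, with a box-constrained control acting on an interior region. Full weighting and $m\ge2$ pre- and post-smoothing sweeps are used. We prove that the scheme is not robust with respect to the weight $\nu$ of the cost of the control. For problems whose adjoint state is a smooth function with a random affine perturbation, the critical size $H$ of the coarsest mesh is of order $\sqrt\nu$. If $H$ and $H^2/\nu$ are small, then with high probability the linearized cycle is a uniform contraction on all sufficiently fine meshes. If $H^2/\nu$ is large, then with probability bounded away from zero its spectral radius is at least $2^{\sqrt\nu/h}$ on all sufficiently fine meshes $h$. For problems with a regular bang-bang limit, a level-dependent weight restores local convergence uniformly for small $\nu$ and gives a full multigrid method of linear cost.

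**Keywords:** constrained optimal control problems, bang-bang control, finite differences, multigrid methods

**AMS Subject Classification:** 49M25, 65N06, 65N12, 65N55

## 1. Introduction

Multigrid methods for unconstrained elliptic optimal control problems are known to converge at rates independent of the mesh size [2] and of the weight $\nu$ of the cost of the control [13, 14]. Borzì and Kunisch [1] extended this approach to box constraints. Their scheme is a full approximation storage (FAS) W-cycle [5] whose smoother solves the optimality system, including the constraint, node by node. In their experiments it remained effective for very small $\nu$; see also the survey [3]. To our knowledge, its robustness in the presence of active constraints has been neither proved nor disproved.

We show that robustness fails, determine how fine the coarsest grid must be, and give a remedy. The cause of the failure is the following. For small $\nu$ the constraints are inactive in a layer of width proportional to $\nu$ around the switching curve. A grid of mesh size $h$ gives the weight $h^2/\nu$ to each node in this layer. If $h^2\gg\nu$, one such node can destabilize the cycle on that grid when the next coarser grid misses the layer. The W-cycle then squares the amplification factor on every finer level.

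For a randomly perturbed adjoint state, the resulting condition on the coarsest mesh size is $H\lesssim\sqrt\nu$. It is sufficient with high probability, although the layer is far from resolved when $H\gg\nu$. It is also necessary: when $H^2/\nu$ is large, the solution is unstable with probability bounded away from zero. The coarsest grid therefore needs of order $1/\nu$ nodes.

The remedy is to use the weight $\max\{\nu,h^\kappa\}$ on the grid of mesh size $h$, where $2/3\le\kappa<1$. Suppose that the problem with $\nu=0$ has a bang-bang solution with a regular switching curve. Then the modified nonlinear cycle contracts in an explicit neighborhood of its solution, for all small $\nu$ and with a coarsest grid independent of $\nu$. Full multigrid computes the bang-bang solution with accuracy $O(h^\kappa)$ in $O(h^{-2})$ operations.

The closest earlier analyses concern other algorithms. Multigrid preconditioners for semismooth Newton systems are studied in [7, 8], with estimates that require the coarse mesh to be fine relative to $\nu$. Energy-decreasing subspace correction methods for variational inequalities are treated in [11, 12]; the FAS cycle is not of this type.

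Several of our tools are known. We treat the optimality system as a perturbation of the Poisson equation, as in [2], within the framework of [9]. We pass to norms near the energy norm by interpolation, in the spirit of [10]. It is known that W-cycles with noninherited coarse operators may lose positivity [4]. The need to smear a surface measure over many mesh widths is discussed in [15].

The scope of the results is as follows.

- We use full weighting. In [1] this restriction is used for boundary control, and half weighting is used for distributed control.
- Our results on the original scheme concern $\nu>0$ and its behavior near the solution.
- The modified scheme is not analyzed for chattering controls.

Sections 2–4 describe the problem, its discretization and the cycle. Sections 5 and 6 give deterministic criteria for convergence and for instability, and Section 7 derives the threshold. Section 8 treats the modified scheme.

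## 2. Constrained optimal control problems

Let $\Omega=(0,1)^2$, let $\omega$ be a Lipschitz domain with $\bar\omega\subset\Omega$, and let $\bar u>0$. Given $z\in C(\bar\Omega)$ and $\nu\ge0$, we minimize

$$
\tfrac12\|y-z\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2
$$

subject to $-\Delta y=u$ in $\Omega$, $y=0$ on $\partial\Omega$, $|u|\le\bar u$ in $\omega$, and $u=0$ outside $\omega$.

For $\nu>0$ the solution is characterized by $u=U_\nu(p)$ and

$$
-\Delta y=U_\nu(p),\qquad -\Delta p=z-y,\qquad U_\nu(p)=\chi_\omega\max\{-\bar u,\min\{\bar u,p/\nu\}\},\tag{1}
$$

with $y=p=0$ on $\partial\Omega$. If $\nu=0$ and $p\ne0$ a.e. in $\omega$, the same system with $U_0(p)=\bar u\chi_\omega\operatorname{sign}p$ is sufficient for optimality.

It is convenient to describe a problem by its adjoint state. For given $\nu>0$, every $p\in C^3(\bar\Omega)$ vanishing on $\partial\Omega$ is the adjoint state for exactly one target, namely

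$$
z=(-\Delta)^{-1}U_\nu(p)-\Delta p.\tag{2}
$$

## 3. Finite difference optimality system

Let $\Omega_k$ be the set of interior nodes of the uniform grid with mesh size $h_k=2^{-k}$. Let $A_k$ be the five-point approximation of $-\Delta$ with homogeneous Dirichlet conditions. We omit the level index when it is clear. The discrete $L^2$ product is $(\cdot,\cdot)$, and $|v|_s^2=(A^sv,v)$.

A grid function is identified with the sine polynomial that interpolates it. Then $|v|_s$ is uniformly equivalent to $\|v\|_s=\|(-\Delta)^{s/2}v\|_{L^2}$, the norm of the space that we denote by $H^s$. We use the inverse and Sobolev inequalities

$$
|v|_t\lesssim h^{s-t}|v|_s\quad(s\le t),\qquad \|v\|_{C^\beta}\lesssim\|v\|_{1+\beta}\quad(0<\beta<1).
$$

A continuous function inside a discrete norm is understood to be restricted to the grid. The constants in $\lesssim$ and $O(\cdot)$ never depend on $\nu$ or on the levels.

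With a weight $\nu_k>0$ on level $k$, define

$$
F_k(y,p)=\big(A_ky-U_{\nu_k}(p),\;A_kp+y\big).
$$

The discrete optimality system is $F_k(y_k,p_k)=(0,z)$. Elimination of $y$ leads to the strongly monotone map $p\mapsto A^2p+U_{\nu_k}(p)$. Hence $F_k$ is bijective and has a continuous inverse.

**Lemma 1.** *Let $p\in C^3(\bar\Omega)$ vanish on $\partial\Omega$, let $u\in L^\infty(\Omega)$, and put $y=(-\Delta)^{-1}u$ and $z=y-\Delta p$. Let $\tilde u(x)$ be the mean of $u$ weighted by the piecewise linear hat function at the node $x$. Then*

$$
|A^{-1}\tilde u-y|_0\lesssim h^2,\qquad |p_k-p|_2\lesssim h+|U_{\nu_k}(p)-\tilde u|_{-2},
$$

*with constants depending on $\|p\|_{C^3}$ and $\|u\|_{L^\infty}$.*

**Proof:** The function $A^{-1}\tilde u$ is the linear finite element approximation of $y$ on the uniform triangulation. The first bound therefore follows from the standard $L^2$ error estimates [6]. By monotonicity, $|p_k-p|_2\le|A^2p+U_{\nu_k}(p)-Az|_{-2}$. Moreover,

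$$
A^2p+U_{\nu_k}(p)-Az=A(Ap+\Delta p)+A(A^{-1}\tilde u-y)+U_{\nu_k}(p)-\tilde u,
$$

and $|Ap+\Delta p|_0\lesssim h$. □

In particular, for fixed $\nu_k=\nu>0$ and the target (2), we have $\max_{\Omega_k}|p_k-p|\to0$ as $k\to\infty$.

## 4. The multigrid method

The levels are $k_0\le k\le L$, where $k_0\ge1$, and $H=h_{k_0}$ is the coarsest mesh size. Let $P$ be bilinear interpolation. Its adjoint $R$ is full weighting.

A *sweep* for $F_k(w)=f$, with $w=(y,p)$, visits the nodes in lexicographic order. At each node it solves the two nonlinear equations there for $y(x)$ and $p(x)$. This is the projected collective Gauss–Seidel step, for which explicit formulas are given in [1, (36)–(39)]. Fix $m\ge2$.

**FAS W-cycle on level $k$**

If $k=k_0$, solve $F_k(w)=f$ exactly. Otherwise proceed as follows.

1. Apply $m$ sweeps to $w$, and let $\hat w$ be the injection of the result to level $k-1$.
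2. Starting from $\hat w$, apply two cycles to $F_{k-1}(v)=F_{k-1}(\hat w)+R(f-F_k(w))$.
3. Replace $w$ by $w+P(v-\hat w)$ and apply $m$ sweeps.

The *original scheme* has $\nu_k=\nu$ on all levels.

We now linearize the cycle. Given grid functions $d_k\ge0$ supported in $\omega$, put

$$
N_k(y,p)=(d_kp,-y),\qquad \mathcal A_k=A_k+N_k.
$$

Scalar operators act componentwise on pairs. Let $Q$ be the lower triangular part of $A$, including the diagonal. Define

$$
S_k=(Q+N_k)^{-1}(Q-A),\qquad \Pi_k=\mathcal A_{k-1}^{-1}R\mathcal A_k,
$$

$$
E_{k_0}=0,\qquad E_k=S_k^m\big(I-P\Pi_k+PE_{k-1}^2\Pi_k\big)S_k^m.\tag{3}
$$

For the original scheme we take

$$
d_k(x)=\begin{cases}1/\nu&\text{if }x\in\omega\text{ and }|p_L(x)|<\bar u\nu,\\0&\text{otherwise,}\end{cases}\qquad x\in\Omega_k.\tag{4}
$$

At the exact solution, every coarse iterate is the injection of that solution. Suppose that strict complementarity holds, that is, $|p_L|\neq\bar u\nu$ at all nodes in $\omega$. Then the cycle is affine near the solution. After the signs of the state error and of the state equation are reversed, its linear part is $E_L$.

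Under strict complementarity, the scheme thus converges locally if the spectral radius $\rho(E_L)$ is less than one. If $\rho(E_L)>1$, the iterates from almost every nearby starting point leave a fixed neighborhood of the solution.

Fix a small $\varepsilon\in(0,1/4)$, as specified in Lemma 3, and put $\alpha=\varepsilon/2$. Errors and residuals are measured by

$$
\|(y,p)\|_X^2=|y|_{1-\varepsilon}^2+|p|_{1+\varepsilon}^2,\qquad \|(f,g)\|_Y^2=|f|_{-1-\varepsilon}^2+|g|_{-1+\varepsilon}^2.
$$

Unmarked norms refer to these spaces. The coefficients enter the analysis through the measures

$$
\mu_k=h_k^2\sum_{x\in\Omega_k}d_k(x)\,\delta_x
$$

and the numbers

$$
M_k=\mu_k(\Omega),\qquad D_k=\|\mu_k-\mu_{k-1}\|_{H^{-1-\varepsilon}(\mathbb R^2)},\qquad \tau_k=h_k^\alpha(1+M_k).
$$

In Sections 5 and 6 the $d_k$ are arbitrary, and constants depend only on $m$, $\varepsilon$ and $\omega$.

## 5. Convergence of the linearized cycle

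Let $S^0=I-Q^{-1}A$ and $\Pi^0=A_{k-1}^{-1}RA_k$ be the corresponding operators for the Poisson equation. All statements of this section also hold for backward sweeps, in which $Q^T$ replaces $Q$.

**Lemma 2.**

*(i) $P$ has norm at most $1$ in $|\cdot|_0$ and $|\cdot|_1$, and at most $\sqrt2$ in $|\cdot|_2$. The operator $W=h_k^{-2}(A_k^{-1}-PA_{k-1}^{-1}R)$ has norm at most $1$ in $|\cdot|_0$.*

*(ii) $S^0$ has norm at most $1$ in $|\cdot|_s$ for $0\le s\le2$, and*

$$
mh^2|A(S^0)^mv|_0^2+|(S^0)^mv|_1^2\le|v|_1^2.
$$

*(iii) If $T$ is one of $P,R,\Pi^0,S^0$ and $0\le s\le t\le2$, then $\|Tv-v\|_s\lesssim h^{t-s}|v|_t$.*

**Proof:** (i) For a coarse sine mode with frequencies $n_1,n_2$, put $s_i=\sin^2(\pi n_ih_k/2)<1/2$, $c_i=1-s_i$ and $t_i=s_ic_i$. Its eigenvalue for $A_{k-1}$ is $4h_k^{-2}(t_1+t_2)$. On the four associated fine modes, $A_k=4h_k^{-2}\operatorname{diag}(\lambda)$ and, up to signs, $P=\varpi$, where

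$$
\lambda=(s_1+s_2,\;c_1+s_2,\;s_1+c_2,\;c_1+c_2),\qquad \varpi=(c_1c_2,\;s_1c_2,\;c_1s_2,\;s_1s_2)^T.
$$

The four products $\varpi_i\lambda_i$ are

$$
t_1c_2+t_2c_1,\quad t_1c_2+t_2s_1,\quad t_1s_2+t_2c_1,\quad t_1s_2+t_2s_1.
$$

It follows that

$$
\sum\varpi_i^2\le1,\qquad\sum\varpi_i^2\lambda_i\le t_1+t_2,\qquad\sum\varpi_i^2\lambda_i^2\le2(t_1+t_2)^2.
$$

These are the bounds for $P$.

The second inequality also shows that $4W=\operatorname{diag}(\lambda)^{-1}-\varpi\varpi^T/(t_1+t_2)$ is positive semidefinite. Since $t_1+t_2\le\lambda_1$, its first diagonal entry is at most $(1-c_1^2c_2^2)/\lambda_1\le2$. Its complementary $3\times3$ block has norm at most $2$. Hence $4W$ has norm at most $4$. The remaining fine modes are annihilated by $R$, and $0\le W\le1/2$ on them.

(ii) In $|\cdot|_0$ we have $\|Q^{-1}\|\le h^2/2$ and $\|Q-A\|\le2/h^2$. Thus $S^0=Q^{-1}(Q-A)$ and $AS^0A^{-1}=(Q-A)Q^{-1}$ have norm at most one. Interpolation gives the first claim.

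Put $v_i=(S^0)^iv$ and $g_i=v_{i-1}-v_i$. Since $Q+Q^T-A=4h^{-2}I$,

$$
|v_{i-1}|_1^2-|v_i|_1^2=4h^{-2}|g_i|_0^2.
$$

Also $g_{i+1}=S^0g_i$ and $Av_m=(Q-A)g_m$. Hence $h^2|Av_m|_0^2\le4h^{-2}|g_i|_0^2$ for $1\le i\le m$. Summing over $i$ proves (ii).

(iii) For $s=0$ and $t\in\{0,2\}$, use the symbols above and $I-S^0=Q^{-1}A$. Interpolation and the inverse inequality give the other cases. □

Put $\zeta=6/(5m)$, so that $\zeta\le0.6$ and $\zeta^2\le1/m$.

**Lemma 3.** *For sufficiently small $\varepsilon$ there is $c_0>0$ with the following property. Let $S'$ and $S''$ each be a product of $m$ operators within distance $c_0$ of $S^0$. Let $\|\Pi-\Pi^0\|\le c_0$ and $\|Z\|\le\zeta^2$. Then*

$$
\|S''(I-P\Pi+PZ\Pi)S'\|\le\zeta,\qquad \max\{\|S'\|,\|\Pi S'\|,\|S''P\|\}\le1.1.
$$

*The same $c_0$ works for each norm $\|(y,p)\|_\theta=\|(y,\theta p)\|_X$ with $\theta>0$.*

**Proof:** For scalar grid functions define

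$$
\mathcal Iv=\big(\sqrt m\,hA(S^0)^mv,\;\Pi^0(S^0)^mv\big),\qquad \mathcal O(r,v)=(S^0)^m(\sqrt m\,hr+Pv).
$$

Give the intermediate pair the squared norm $h^{2-2s}|r|_0^2+|v|_s^2$.

For $s=1$, the operator $\Pi^0$ is the adjoint of $P$, so Lemma 2 gives $\|\mathcal I\|\le1$. Also $\|\mathcal O\|\le1$, because $\mathcal O$ is the adjoint of the operator $\mathcal I$ for backward sweeps. For $s=0$ and $s=2$, both norms are bounded by a constant depending on $m$. By interpolation, both are at most $1.05$ for $s=1\pm\varepsilon$ if $\varepsilon$ is small.

Applying these operators componentwise, we have

$$
(S^0)^m(I-P\Pi^0+PZ\Pi^0)(S^0)^m=\mathcal O\begin{pmatrix}W/m&0\\0&Z\end{pmatrix}\mathcal I.
$$

This operator has norm at most $1.05^2/m<\zeta$, for every $\theta$. In the unperturbed case the other three norms are at most $1.05$. All bounds persist for small $c_0$. □

**Lemma 4.** *We have $\|\mathcal A_k\|\lesssim1+M_k$, $\|Q^{-1}\|_{Y\to X}\lesssim1$, and*

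$$
\|Q^{-1}N_k\|\lesssim\min\{\tau_k,\;h_k^{1-\varepsilon}+h_k\max d_k\},\tag{5}
$$

$$
\|\Pi_k-\Pi^0\|\lesssim(1+M_{k-1})(D_k+\tau_k+\tau_{k-1}).\tag{6}
$$

*When the right side of (5) is small, it also bounds $\|S_k-S^0\|$ and $\|(Q+N_k)^{-1}-Q^{-1}\|_{Y\to X}$, up to a constant. If $d_k=d_{k-1}=0$, then $S_k-S^0$ and $\Pi_k-\Pi^0$ are $O(\theta)$ in $\|\cdot\|_\theta$.*

**Proof:** The inverse and Sobolev inequalities give

$$
|Q^{-1}f|_s\lesssim h^{2-s-t}|f|_{-t}\quad(s,t\ge0),\qquad |d_kp|_{-1-\alpha}\lesssim M_k|p|_{1+\varepsilon}.
$$

Together with $|d_kp|_0\le(\max d_k)|p|_0$, these imply the first two bounds and (5). The claims about the smoother follow from $(Q+N_k)^{-1}=(I+Q^{-1}N_k)^{-1}Q^{-1}$.

If $\mathcal A(y,p)=(f,g)$, then $(A^2+d)p=f+Ag$ and $Ay=f-dp$. Consequently $|p|_2\le|f|_{-2}+|g|_0$, and

$$
\|(y,p)\|_X\lesssim(1+M)\big(|f|_{-1-\varepsilon}+|g|_0\big).
$$

We apply this estimate to

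$$
\Pi_k-\Pi^0=\mathcal A_{k-1}^{-1}(RN_k-N_{k-1}\Pi^0).
$$

The second component of $(RN_k-N_{k-1}\Pi^0)(y,p)$ satisfies $|\Pi^0y-Ry|_0\lesssim h^{1-\varepsilon}|y|_{1-\varepsilon}$. The first, tested with a coarse function $\varphi$, equals

$$
\int p\,(P\varphi)\,d\mu_k-\int(\Pi^0p)\,\varphi\,d\mu_{k-1}.
$$

By Lemma 2(iii) with $s=1+\alpha$ and $t=1+\varepsilon$, this differs from $\int p\varphi\,d(\mu_k-\mu_{k-1})$ by $O(\tau_k+\tau_{k-1})|p|_{1+\varepsilon}|\varphi|_{1+\varepsilon}$. The latter integral is $O(D_k)|p|_{1+\varepsilon}|\varphi|_{1+\varepsilon}$, since $H^{1+\varepsilon}(\mathbb R^2)$ is an algebra. This proves (6).

For zero coefficients, both perturbations are bounded maps from the first component into the second. This gives the last claim. □

Induction on the level in (3) now yields the following criterion.

**Theorem 1.** *There is $c_1>0$ such that, if*

$$
(1+M_{k-1})(D_k+\tau_k+\tau_{k-1})\le c_1\qquad\text{for }k_0<k\le L,
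$$

*then $\|E_L\|_X\le6/(5m)$.*

## 6. Instability of the linearized cycle

**Theorem 2.** *There are $k_*$ and $M_*\ge1$, depending only on $m$, $\varepsilon$ and $\omega$, with the following property. Let $k_0<k<L$ and $k\ge k_*$. Suppose that*

$$
d_j=0\ \ (k_0\le j<k),\qquad M_k\ge M_*,\qquad M_j\le h_j^{-\alpha/2}\ \ (k\le j\le L).\tag{7}
$$

*Then $\rho(E_L)\ge2^{\,2^{L-k}}$.*

We follow the approximate inverse $B_j=(I-E_j)\mathcal A_j^{-1}$ through the levels. The space $X$ is dual to $Y$ under the pairing

$$
\langle(f,g),(y,p)\rangle=(f,p)+(g,y),
$$

and $\langle\mathcal A_ja,b\rangle=\langle\mathcal A_jb,a\rangle$. We write $\dagger$ for adjoints in this pairing, and $(a\otimes b)f=\langle f,b\rangle a$.

Put $T_j=S_j^mP$, and let $\tilde T_j$ be the same operator with backward sweeps. Then (3) becomes

$$
B_{j+1}=\Sigma_{j+1}+T_{j+1}\big(2B_j-B_j\mathcal A_jB_j\big)\tilde T_{j+1}^\dagger,\qquad \Sigma_j=\sum_{i=0}^{2m-1}S_j^i(Q+N_j)^{-1}.\tag{8}
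$$

Under (7), we have $\sum_{j\ge k}\tau_j\lesssim h_k^{\alpha/2}$. For large $k$, Lemma 4 then gives $\|\Sigma_j\|\lesssim1$ for $j\ge k$. We write $T_{l,j}=T_l\cdots T_{j+1}$, with $T_{j,j}=I$.

For $x\in\bar\omega$, put

$$
a_x=\big((-\Delta)^{-1}\delta_x,\;(-\Delta)^{-2}\delta_x\big),
$$

and denote its second component by $G(x,\cdot)$. The $a_x$ form a compact subset of $H^{1-\varepsilon}\times H^{1+\varepsilon}$. The kernel $G$ is continuous, and it is positive on $\bar\omega\times\bar\omega$ by the maximum principle.

A superscript $\circ$ denotes operators for which all $d_j$ vanish. For a node $x\in\Omega_j$, let $e_x=(h_j^{-2}\chi_{\{x\}},0)$ and $a_x^j=(\mathcal A_j^\circ)^{-1}e_x$. Dominated convergence of the sine series gives $\|a_x^j-a_x\|\to0$ as $j\to\infty$, uniformly in $x$.

Below, $o(1)$ refers to $k\to\infty$ and is uniform in all other parameters.

**Lemma 5.** *Assume (7), with $k$ sufficiently large, and let $x\in\omega\cap\Omega_k$.*

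*(i) For $k\le j\le l\le L$, we have $\|T_{l,j}\|\lesssim1$ and $T_{l,k}a_x^k=a_x+o(1)$.*

*(ii) We have $\|B_k\|\lesssim1$ and $B_ke_x=a_x^k+o(1)$.*

*The same statements hold for $\tilde T$ and $B^\dagger$.*

**Proof:** (i) Let $T^0_{l,j}$ be the product formed with $S^0$. Each factor has norm at most $\sqrt2$ in $|\cdot|_2$. For $s=1\pm\varepsilon$, telescoping and Lemma 2(iii) give

$$
\|T^0_{l,j}v-v\|_s\lesssim\sum_{i>j}h_i^{2-s}2^{(i-j)/2}|v|_2\lesssim h_j^{2-s}|v|_2.
$$

By the inverse inequality, $T^0_{l,j}$ is uniformly bounded in $X$. Splitting $a_x^k$ into a fixed number of sine modes and a small tail shows that $T^0_{l,k}a_x^k=a_x+o(1)$.

Next,

$$
T_{l,j}-T_{l,j}^0=\sum_{i=j+1}^lT^0_{l,i}(T_i-T_i^0)T_{i-1,j},\qquad\sum_{i>k}\|T_i-T_i^0\|=o(1).
$$

Induction on $l$ shows that $T_{l,j}$ is bounded and that $T_{l,j}-T^0_{l,j}=o(1)$.

(ii) Fix a small $\theta$. Lemmas 3 and 4 give $\|E_j^\circ\|_\theta\le0.6$ on all levels, for any $k_0$. Hence the operators $B_j^\circ$ are uniformly bounded.

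Let $v_j$ be the truncation of the sine series of $a_x$ to level $j$. By Lemmas 2(iii) and 4 and compactness, the three vectors

$$
(S_j^\circ)^mv_j-v_j,\qquad\Pi_j^\circ v_j-v_{j-1},\qquad Pv_{j-1}-v_j
$$

tend to zero as $j\to\infty$, uniformly in $x$. By (3), the numbers $t_j=\sup_x\|E_j^\circ v_j\|_\theta$ therefore satisfy

$$
t_{k_0}=0,\qquad t_j\le1.1\cdot0.6\,t_{j-1}+\epsilon_j,
$$

with a null sequence $\epsilon_j$ independent of $k_0$. Thus $t_k=o(1)$, and

$$
B_k^\circ e_x=(I-E_k^\circ)a_x^k=a_x^k+o(1).
$$

Finally, $B_{k-1}=B_{k-1}^\circ$ by (7). Hence (8) and Lemma 4 give $B_k-B_k^\circ=O(\tau_k)$.

The operator $B_k^\dagger$ belongs to the cycle with backward sweeps, to which the same proof applies. □

**Proof of Theorem 2:** We show that $-B_j$ stays close to a large positive combination of rank-one operators whose factors interact positively.

*Step 1: admissible factors.* For $j\ge k$, let $\mathcal K_j(r)$ consist of the vectors

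$$
T_{j,k}a_x^k+\sum_{i=k}^jT_{j,i}v_i,\qquad x\in\omega\cap\Omega_k,\quad\sum_i\|v_i\|\le r,
$$

where $v_i$ belongs to level $i$. Define $\tilde{\mathcal K}_j(r)$ in the same way with $\tilde T$. The operator $T_{j+1}$ maps $\mathcal K_j(r)$ into $\mathcal K_{j+1}(r)$. Adding a vector of norm $\eta$ increases $r$ by at most $\eta$.

Let $a\in\mathcal K_j(r)$ and $b\in\tilde{\mathcal K}_j(r)$. By Lemma 5, they equal $a_x^j$ and $a_{x'}^j$, for some $x,x'$, up to $O(r)+o(1)$. With $a^{(2)},b^{(2)}$ denoting their second components,

$$
\langle\mathcal A_ja,b\rangle=\langle\mathcal A_j^\circ a,b\rangle+\int a^{(2)}b^{(2)}\,d\mu_j.
$$

Up to $O(r)+o(1)$, the first term is $G(x',x)$ and the integrand is $G(x,\cdot)G(x',\cdot)$. Hence there is a fixed $r_1>0$ such that, for large $k$ and $r\le r_1$,

$$
\langle\mathcal A_ja,b\rangle\gtrsim1+M_j\gtrsim\|\mathcal A_j\|,\qquad\|a\|+\|b\|\lesssim1.\tag{9}
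$$

We say that an operator $V$ on level $j$ has *type* $(\beta,r,\eta)$ if

$$
V=\beta\Big(\sum_i\vartheta_i\,a_i\otimes b_i+Z\Big),
$$

where the finite sum is a convex combination, $a_i\in\mathcal K_j(r)$, $b_i\in\tilde{\mathcal K}_j(r)$ and $\|Z\|\le\eta$.

*Step 2: squaring.* Let $V$ have such a type, with $r\le r_1$. Put $\gamma_{il}=\langle\mathcal A_ja_l,b_i\rangle$. Expanding both sides and using (9), we find

$$
\beta^{-2}V\mathcal A_jV=\sum_{i,l}\vartheta_i\vartheta_l\gamma_{il}\Big(a_i+\frac{Z\mathcal A_ja_l}{\gamma_{il}}\Big)\otimes\Big(b_l+\frac{Z^\dagger\mathcal A_jb_i}{\gamma_{il}}\Big)+O\big(\eta^2(1+M_j)\big).
$$

The terms linear in $Z$ have been absorbed into the factors, which move by $O(\eta)$. Thus there are fixed constants $c,C>0$ such that

$$
V\mathcal A_jV\ \text{ has type }\ (\beta',\,r+C\eta,\,C\eta^2)\quad\text{with }\beta'\ge c\beta^2.\tag{10}
$$

*Step 3: passage through the levels.* Since $\mathcal A_k=\mathcal A_k^\circ+\int e_x\otimes e_x\,d\mu_k$, Lemma 5 gives

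$$
B_k\mathcal A_kB_k=\int B_ke_x\otimes B_k^\dagger e_x\,d\mu_k(x)+O(1).
$$

By (8), the operator $-B_{k+1}$ has type $(M_k,\,o(1),\,C/M_k)$.

As long as $r_j\le r_1$, $\eta_j\le1$ and $\beta_j\ge1$, formulas (8) and (10) give types $(\beta_j,r_j,\eta_j)$ for $-B_j$, $j>k$, such that

$$
\beta_{j+1}\ge c\beta_j^2,\qquad r_{j+1}\le r_j+C\eta_j,\qquad\eta_{j+1}\le C(\eta_j^2+1/\beta_j).
$$

If $M_*$ is large, induction yields

$$
c\beta_j\ge(cM_*)^{2^{j-k-1}},\qquad\eta_j\le8C\,2^{k-j}/M_*.
$$

In particular, $\sum_j\eta_j\lesssim1/M_*$. For large $M_*$ and $k_*$ we therefore have $r_j\le r_1/2$ throughout, and the induction reaches level $L$.

*Step 4: the spectral radius.* Put $V_0=-B_L$ and $V_{n+1}=V_n\mathcal A_LV_n$. Then $V_n\mathcal A_L=(E_L-I)^{2^n}$.

Since $\eta_L$ is small, (10) can be applied indefinitely. The second parameter of the type stays below $r_1$, and the third tends to zero. The first, denoted by $\beta^{(n)}$, satisfies $c\beta^{(n)}\ge(c\beta_L)^{2^n}$. For fixed $a\in\mathcal K_L(r_1)$ and $b\in\tilde{\mathcal K}_L(r_1)$, and large $n$, inequality (9) gives

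$$
\langle\mathcal A_LV_n\mathcal A_La,b\rangle\gtrsim\beta^{(n)}.
$$

The spectral radius formula implies $\rho(E_L-I)\ge c\beta_L$. Taking $cM_*\ge5$, we conclude that

$$
\rho(E_L)\ge5^{\,2^{L-k-1}}-1\ge2^{\,2^{L-k}}.\qquad\square
$$

Theorem 2 does not conflict with the distributed control experiments in [1, Section 5]. Their targets are odd about the line $x_1=1/2$, and their bounds and control regions are symmetric. The adjoint state therefore vanishes on this line. So even the coarsest grid contains inactive nodes, and (7) fails.

## 7. The critical size of the coarsest mesh

Whether a coarse node lies in a thin layer depends on the exact position of the switching curve. We therefore consider a family of problems.

Let $q\in C^3(\bar\Omega)$ vanish on $\partial\Omega$ and have a zero in $\omega$. Let $\psi\in C_c^\infty(\Omega)$ equal one on $\bar\omega$. Let $\xi\in\mathbb R^3$ be random, with a compactly supported Lipschitz density $\varrho$ such that $\varrho(0)>0$. Its support may be arbitrarily small. Put

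$$
p_\xi=q+\psi\,\ell_\xi,\qquad\ell_\xi(x)=\xi_0+\xi_1x_1+\xi_2x_2.
$$

We consider the problem with weight $\nu>0$ and adjoint state $p_\xi$, whose target is given by (2). The operator $E_L$ is that of the original scheme, defined by (3) and (4).

**Theorem 3.** *For this family the following statements hold, with constants independent of $\nu$, $H$ and $L$.*

*(a) For every $\eta>0$ there is $c>0$ with the following property. If $H\le c$ and $H^2\le c\nu$, then, with probability at least $1-\eta$,*

$$
\|E_L\|_X\le\frac6{5m}\quad\text{for all sufficiently large }L.
$$

*(b) There is $c>0$ with the following property. If $\nu\le cH^2$, then, with probability at least $c$,*

$$
\rho(E_L)\ge2^{\sqrt\nu/h_L}\quad\text{for all sufficiently large }L.\tag{11}
$$

*(c) Suppose that $p_\xi$ has a zero in $\omega$ for every $\xi\in\operatorname{supp}\varrho$. Then, for every fixed $H$,*

$$
\lim_{\bar u\to\infty}\ \liminf_{\nu\to0}\ \mathbb P\{(11)\text{ holds}\}=1.
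$$

For the proof, put $t=\bar u\nu$. Let $\lambda$ be Lebesgue measure on $\omega$, and let $\lambda_k=h_k^2\sum_{x\in\omega\cap\Omega_k}\delta_x$. Define

$$
\sigma=t^{-1}\chi_{\{|p_\xi|<t\}}\lambda,\qquad\sigma_k=t^{-1}\chi_{\{|p_\xi|<t\}}\lambda_k.
$$

**Lemma 6.** *Uniformly in $t>0$ and $k$,*

$$
\mathbb E\,\sigma(\Omega)+\mathbb E\,\sigma_k(\Omega)\lesssim1,\qquad\mathbb E\,\sigma_k(\Omega)^2\lesssim1+h_k^2/t,
$$

$$
\mathbb E\,\|\sigma_k-\sigma\|_{H^{-1-\varepsilon}(\mathbb R^2)}^2\lesssim h_k^2/t+h_k^\varepsilon.
$$

**Proof:** The variable $\ell_\xi(x)$ has a uniformly bounded density, which gives the first bound. For $x,x'\in\bar\Omega$, put

$$
K(x,x')=t^{-2}\,\mathbb P\big\{|(q+\ell_\xi)(x)|<t,\ |(q+\ell_\xi)(x')|<t\big\}.
$$

Then $K(x,x)\lesssim1/t$.

For $x'=x+re$ with $r>0$ and $|e|=1$, let $\varrho_{x,e}$ be the joint density of $(\ell_\xi(x),\partial_e\ell_\xi)$. It is an integral of $\varrho$ along lines. It has uniformly bounded support and is Lipschitz in its arguments, in $x$ and in $e$. We have

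$$
K(x,x')=\frac1{t^2r}\int_{-t}^t\int_{-t}^t\varrho_{x,e}\Big(s-q(x),\;\frac{s'-s-q(x')+q(x)}r\Big)\,ds\,ds'.
$$

Hence $K\lesssim1/r$ and $|\nabla K|\lesssim1/r^2$. Summing $h_k^4K$ over all pairs of nodes proves the second bound.

Let $J$ be the Bessel kernel of $H^{-1-\varepsilon}(\mathbb R^2)$. It is bounded and Hölder continuous with exponent $\varepsilon$. The third expectation equals

$$
\iint J(x-x')K(x,x')\,d(\lambda_k-\lambda)(x)\,d(\lambda_k-\lambda)(x').
$$

Associate each node with the square cell of side $h=h_k$ centered at it. Pairs of points at distance $O(h)$ contribute $O(h^2/t+h)$, where $h^2/t$ comes from coinciding nodes. Apart from these pairs, the cells meeting $\partial\omega$ contribute $O(h)$. On each remaining pair of cells, at distance $r\ge h$, the integrand has oscillation $O(h^\varepsilon/r+h/r^2)$. These pairs contribute $O(h^\varepsilon)$ in total. □

**Proof of Theorem 3:** We first replace the discrete adjoint state by $p_\xi$. By Fubini's theorem, almost surely the compact set $\{x\in\bar\omega:|p_\xi(x)|=t\}$ has measure zero and contains no node of any grid. By Lemma 1, $p_L\to p_\xi$ uniformly on the nodes.

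It follows that $\mu_k=\bar u\sigma_k$ for each fixed $k$ once $L$ is large. It also follows that

$$
\max_{k\le L}|\mu_k-\bar u\sigma_k|(\Omega)\to0\qquad(L\to\infty).\tag{12}
$$

Indeed, the two measures differ only on compact neighborhoods $\mathcal N$ of that set with arbitrarily small area, and $\limsup_k\lambda_k(\mathcal N)\le|\mathcal N|$.

(a) Sum the last estimate of Lemma 6 over $k\ge k_0$. By Markov's inequality, with probability at least $1-\eta$,

$$
\sigma(\Omega)\lesssim\frac1\eta,\qquad\sup_{k\ge k_0}\|\sigma_k-\sigma\|_{H^{-1-\varepsilon}}^2\lesssim\frac{H^2/t+H^\varepsilon}\eta.
$$

On this event, for large $L$, (12) shows that the $M_k$ are bounded in terms of $\eta$ and $\bar u$. If $c$ is small, then all $D_k$ and $\tau_k$ are as small as we wish. Theorem 1 applies.

(b) Let $n_l=t\,\sigma_l(\Omega)/h_l^2$ be the number of nodes of $\omega\cap\Omega_l$ at which $|p_\xi|<t$. Choose $j$ with

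$$
M_*\nu\le h_j^2<4M_*\nu.
$$

Since $\varrho(0)>0$, we have $\mathbb P\{|p_\xi(x)|<t\}\gtrsim t$ for small $t$ and all $x$ in a fixed disc around a zero of $q$. Thus $\mathbb E\,n_j\gtrsim1$, while $\mathbb E\,n_j^2\lesssim1$ by Lemma 6. Therefore

$$
\mathbb P\{n_j>0\}\ge(\mathbb E\,n_j)^2/\mathbb E\,n_j^2\ge c_2>0.
$$

Put $k_1=\max\{k_0,k_*\}$. Markov's inequality gives

$$
\mathbb P\{n_{k_1}>0\}\lesssim\nu/H^2,\qquad
\mathbb P\big\{\bar u\sigma_l(\Omega)>h_l^{-\alpha/2}\text{ for some }l\big\}\lesssim\sum_l\min\{h_l^{\alpha/2},\,\nu/h_l^2\}.\tag{13}
$$

The last sum tends to zero with $\nu$. If $\nu\le cH^2$ and $c$ is small, then with probability at least $c_2/2$ we have $n_j>0$ and neither event in (13) occurs.

On this event, let $k$ be the first level with $n_k>0$. The grids are nested, so $k_1<k\le j$. For large $L$, we have $d_l=0$ for $l<k$, and

$$
M_k\ge h_k^2/\nu\ge M_*.
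$$

Since $M_l\le1/\nu$, the last condition in (7) needs to be checked on only finitely many levels. On these levels $\mu_l=\bar u\sigma_l$ for large $L$, so it holds. Theorem 2 gives (11), because $2^{L-k}\ge h_j/h_L\ge\sqrt\nu/h_L$.

(c) For fixed $\bar u$ and $H$, both probabilities in (13) vanish as $\nu\to0$. It remains to bound $\mathbb P\{n_j=0\}$. The constants $M_*$ and $k_*$ do not depend on $\bar u$. For every $s>0$, Lemma 6 gives

$$
\mathbb P\{n_j=0\}\le\mathbb P\{\sigma(\Omega)<s\}+Cs^{-2}\big(M_*/\bar u+h_j^\varepsilon\big),
$$

with $C$ independent of $\bar u$. By Sard's theorem, $p_\xi$ almost surely has a regular zero in $\omega$. Hence $\liminf_{t\to0}\sigma(\Omega)>0$ almost surely. Letting successively $\nu\to0$, $\bar u\to\infty$ and $s\to0$ proves (c). □

## 8. A modified scheme for bang-bang control problems

We now fix a target and assume that the problem with $\nu=0$ has a regular switching curve.

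**(R)** *The function $q\in C^3(\bar\Omega)$ vanishes on $\partial\Omega$. The set $\Gamma=\{x\in\bar\omega:q(x)=0\}$ is contained in $\omega$, and $\nabla q\neq0$ on $\Gamma$. The target is $z=y_0-\Delta q$, where $y_0=(-\Delta)^{-1}u_0$ and $u_0=U_0(q)$.*

By (1), the triple $(y_0,q,u_0)$ solves the problem with $\nu=0$. Fix $\kappa\in[2/3,1)$, and choose $\varepsilon<1-\kappa$ in Lemma 3. The *modified scheme* is the cycle of Section 4 with

$$
\nu_k=\max\{\nu,h_k^\kappa\}\qquad(k_0\le k\le L).\tag{14}
$$

If $\nu\ge h_L^\kappa$, only coarse levels are changed. Otherwise (14) also regularizes the problem on the finest level.

**Theorem 4.** *Assume (R). There are $\delta,\nu_*,H_*>0$ such that the following statements hold for $0\le\nu\le\nu_*$, $H\le H_*$ and every $L\ge k_0$.*

*(a) Let $w_L$ solve $F_L(w_L)=(0,z)$. If $\|w-w_L\|_X\le\delta h_L^\kappa$, then one modified cycle produces $w'$ with*

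$$
\|w'-w_L\|_X\le\frac6{5m}\|w-w_L\|_X.
$$

*(b) For $\nu=0$, full multigrid with bilinear interpolation and three cycles per level uses $O(h_L^{-2})$ operations. Its output $(y,p)$ satisfies*

$$
|y-y_0|_0+\max_{\Omega_L}|p-q|+h_L^2\sum_{x\in\Omega_L}|U_{\nu_L}(p)(x)-u_0(x)|\lesssim h_L^\kappa.
$$

Strict complementarity is not required here.

**Proof:** *Step 1: sums over layers.* For small $t$ and $h$, and fixed $0<\beta\le1/2$,

$$
h^2\sum_{\substack{x\in\omega\cap\Omega_k\\0<\pm q(x)<t}}\varphi(x)=t\int_\Gamma\frac\varphi{|\nabla q|}\,ds+O(h+t^{1+\beta})\|\varphi\|_{C^\beta}.\tag{15}
$$

Indeed, the cells meeting the boundary of the layer have total area $O(h)$. The other cells give a quadrature error $O(th^\beta)$. The coarea formula then gives the curve integral, with error $O(t^{1+\beta})$. The same estimate holds with nonstrict inequalities in the sum.

In $\omega$ we have

$$
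u_0-U_{\nu_k}(q)=\bar u\int_0^1\operatorname{sign}(q)\,\chi_{\{|q|<s\bar u\nu_k\}}\,ds.
$$

When (15) is applied to this function, the curve integrals from the two sides of $\Gamma$ cancel. Also, the averages $\tilde u_0$ of Lemma 1 differ from $u_0$ at only $O(1/h)$ nodes. Hence

$$
|(U_{\nu_k}(q)-\tilde u_0,\varphi)|\lesssim(h_k+\nu_k^{1+\beta})\|\varphi\|_{C^\beta}.\tag{16}
$$

Taking $\beta=1/2$ and applying Lemma 1, we obtain

$$
|p_k-q|_2\lesssim h_k+\nu_k^{3/2}.\tag{17}
$$

*Step 2: secant coefficients.* For any grid functions $p$ and $p'$, we can write

$$
U_{\nu_k}(p)-U_{\nu_k}(p')=d_k(p-p'),\qquad0\le d_k\le\chi_\omega/\nu_k.
$$

Suppose that

$$
|p-q|\le\gamma\nu_k\quad\text{and}\quad|p'-q|\le\gamma\nu_k\quad\text{on }\Omega_k,\tag{18}
$$

where $0<\gamma<\bar u$. In $\omega$ we may then take $d_k=1/\nu_k$ where $|q|<(\bar u-\gamma)\nu_k$, and $d_k=0$ where $|q|>(\bar u+\gamma)\nu_k$. By (15),

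$$
\int\varphi\,d\mu_k=2\bar u\int_\Gamma\frac\varphi{|\nabla q|}\,ds+O\big(\gamma+h_k^{1-\kappa}+\nu_k^\alpha\big)\|\varphi\|_{C^\alpha}.
$$

The limiting measure is the same on all levels. Thus the $M_k$ are bounded, and the $D_k$ are small when $\gamma$, $\nu_*$ and $H_*$ are small.

By (6), we can fix these three numbers so that $\|\Pi_k-\Pi^0\|\le c_0$ whenever (18) holds on both levels. By (5), we can also arrange that $\|S_k-S^0\|\le c_0$ for *every* coefficient with $0\le d_k\le1/\nu_k$.

*Step 3: the nonlinear cycle.* Let $C_0$ satisfy $\max|p|\le C_0\|(y,p)\|_X$. Put $\delta=\gamma/(24C_0)$ and $r_k=\delta h_k^\kappa$. We prove the following statement by induction on $k$. If the solution $w^*=(y^*,p^*)$ of a problem $F_k(w)=f$ satisfies

$$
\max|p^*-q|\le\tfrac12\gamma\nu_k+8C_0r_k,\tag{19}
$$

then one cycle reduces every error of norm at most $r_k$ by the factor $\zeta$. This is clear for $k=k_0$.

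Each sweep multiplies the error by an operator $S_k$, formed with the secant coefficient between the new iterate and $w^*$. By Lemma 3, the error $e$ after pre-smoothing has norm at most $1.1r_k$. Hence (18) holds on level $k$.

Let $v^*$ solve the coarse problem, and let $\hat e$ be the error of $\hat w$ relative to $v^*$. With secant coefficients on both levels, the coarse equation reads

$$
\mathcal A_{k-1}\hat e=R\mathcal A_ke.
$$

Suppose for the moment that $\|\hat e\|\le2r_k$. Then the adjoint components of $\hat w$ and $v^*$ are within

$$
\tfrac12\gamma\nu_k+12C_0r_k\le\gamma\nu_{k-1}
$$

of $q$. So (18) holds on level $k-1$, and Lemma 3 improves the bound to $\|\hat e\|\le1.1r_k$.

To remove the supposition, multiply the restricted residual in the coarse problem by $s\in[0,1]$. The resulting $\hat e$ depends continuously on $s$ and vanishes at $s=0$. The improvement just proved applies for every $s$, so its norm never reaches $2r_k$.

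Since $r_{k-1}\ge2^{2/3}r_k\ge1.5r_k$, the coarse solution satisfies (19) on level $k-1$, and $\|\hat e\|\le r_{k-1}$. By induction, two coarse cycles leave an error of norm at most $\zeta^2\|\hat e\|$. We can write that error as $Z\hat e$ with $\|Z\|\le\zeta^2$. The whole cycle then multiplies the initial error by an operator of the form treated in Lemma 3. This completes the induction.

By (17), condition (19) holds for $w_L$ after a further reduction of $\nu_*$ and $H_*$. This proves (a).

*Step 4: full multigrid.* Let $\nu=0$, let $w_k=(y_k,p_k)$ solve $F_k(w_k)=(0,z)$, and put $w_0=(y_0,q)$. We have

$$
A(y_k-A^{-1}\tilde u_0)=\big(U_{\nu_k}(p_k)-U_{\nu_k}(q)\big)+\big(U_{\nu_k}(q)-\tilde u_0\big).
$$

We estimate both terms in $|\cdot|_{-1-\varepsilon}$. For the first we use (17) and the bounded mass of its secant coefficient. For the second we use (16) with $\beta=\alpha$. Together with Lemma 1 and the inverse inequality, this gives

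$$
\|w_k-w_0\|_X\lesssim h_k+h_k^{\kappa(1+\alpha)}.\tag{20}
$$

Both components of $w_0$ belong to $H^2(\Omega)$, so its bilinear interpolation error in $X$ is $O(h_k^{1-\varepsilon})$. All these exponents exceed $\kappa$. After reducing $H_*$ once more, we have

$$
\|w_k-Pw_{k-1}\|_X\le r_k/4.
$$

Suppose the algebraic error on level $k-1$ is at most $r_{k-1}/4\le r_k/2$. The initial error on level $k$ is then at most $(\sqrt2/2+1/4)r_k<r_k$. By (a), three cycles reduce it to at most $0.6^3r_k<r_k/4$.

Induction and (20) give the bounds for $y$ and $p$. The computed control differs from $u_0$ only where $|q|\lesssim h_L^\kappa$, so (15) gives the bound for the control. A W-cycle in two dimensions costs $O(h^{-2})$ operations on a fixed coarsest grid. Summing over the levels completes the proof. □

## 9. Conclusions

For the distributed control problems considered here, the local behavior of the FAS scheme depends on how the coarse grids sample the inactive set. With the same weight on all levels, no fixed coarsest grid gives robustness as $\nu\to0$. For randomly perturbed adjoint states, the critical coarsest mesh size is of order $\sqrt\nu$.

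Increasing the weight on coarse levels makes them all approximate the same measure on the switching curve. For regular bang-bang problems, this change gives uniform local convergence and a full multigrid method of linear cost. Half weighting, boundary controls and chattering controls remain to be analyzed.
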